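# Byzantine-Robust Decentralized Decoding of Expander Codes in Linear Time at the Optimal Expansion Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expander code with expansion ratio $\delta$ and inner distance $d_0$ has linear minimum distance when $\delta d_0>1$, and can have constant distance otherwise. Whether $\delta d_0>1$ also suffices to correct $\Omega(n)$ errors in $O(n)$ time is an open question. The best sufficient conditions we know of are $\delta d_0>2$ in general, and roughly $\delta>2/3$ for parity checks, where the distance threshold is $\delta>1/2$. We answer the question affirmatively with a method from Byzantine-robust decentralized optimization. We extend the total variation (TV)-norm penalty from consensus constraints to arbitrary inner codes, and prove that it is exact whenever $\delta d_0>1$. Bounded subgradient steps around a periodically refreshed reference word then give a deterministic decoder that takes $O(n)$ time, or $O(\log n)$ parallel rounds. If $b$ of its processors are Byzantine, only $O(b)$ bits remain wrong. Linear programming decoding succeeds at the same threshold, and we determine the exponent in its decoding radius up to a constant factor.

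## 1. Introduction

*Expander codes* [1, 2] are the basic examples of codes that correct a constant fraction of adversarial errors in linear time. Take a bipartite graph between a set $\mathcal V$ of $n$ variables, each of degree $c$, and a set $\mathcal J$ of checks, each of degree at most $d$. Write $\mathcal N(\cdot)$ for neighborhoods. Every check $j$ carries an inner code $C_j\subseteq\{0,1\}^{\mathcal N(j)}$ of minimum distance at least $d_0$, and the global code is

$$
\mathcal C:=\{x\in\{0,1\}^n:\ x|_{\mathcal N(j)}\in C_j,\ \forall j\in\mathcal J\}. \tag{1}
$$

Parity checks correspond to $d_0=2$. The graph is a $(c,d,\alpha,\delta)$-expander if

$$
|\mathcal N(S)|\ge\delta c|S|,\qquad\forall S\subseteq\mathcal V\ \text{ with }\ |S|\le\alpha n. \tag{2}
$$

If two codewords differ exactly on $S$, every check in $\mathcal N(S)$ meets $S$ at least $d_0$ times, so $c|S|\ge d_0|\mathcal N(S)|$. Hence the minimum distance exceeds $\alpha n$ when $\delta d_0>1$. At $\delta d_0=1$ it can be a constant [3, 4].

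This argument does not provide a decoder. Cheng, Ouyang, Shangguan and Shen [4] ask for the exact condition on $\delta$ and $d_0$ under which every such code corrects $\Omega(n)$ errors in $O(n)$ time. We show that the condition is $\delta d_0>1$. Throughout, asymptotic notation in $n$ treats $c,d,\alpha,\delta,d_0$ as constants.

### 1.1. Related works

*Combinatorial decoders* act on counts of violated checks. For parity checks, the bit-flipping decoder of Sipser and Spielman [2] requires $\delta>3/4$. Viderman [3] reaches $\delta>2/3-1/(6c)$ by erasing suspicious bits and then filling them in. The work of [5] improves the decoding radii when the expansion is strong. For general inner codes, the sufficient condition $d_0=\Omega(c\delta^{-2})$ of [6] is improved to $\delta d_0>3$ in [4], and to $\delta d_0>2$ by Zhou and Guo [7]. When the bits lie on the edges of a graph with second eigenvalue $\sigma$, the distance is linear for $d_0>\sigma$, while the decoders of [8, 9] are analyzed under $d_0>2\sigma$ or a stronger condition.

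*Linear programming (LP) decoding* [10] replaces every inner code by its convex hull. For parity checks it corrects a constant fraction of errors when $\delta>2/3+1/(3c)$ [11], and in fact when $\delta>2/3$ [12]. The LP can be solved approximately in linear time [13], but this does not lower the required expansion. For general $c$, we know of no polynomial-time decoder that corrects a constant fraction of errors throughout $\delta>1/2$. Our account covers work through 2025, and we cannot exclude later independent progress.

*Decoding with faulty processors* goes back to Taylor [14]. The work of [15] builds memories that withstand adversarial faults from expanders with $\delta>3/4$.

Our method comes from *Byzantine-robust decentralized optimization*. The works of [16, 17] replace consensus constraints with a TV-norm penalty, which is exact and gives every neighbor bounded influence. The BRAVO methods of Peng, Li and Ling [18] add variance reduction. The noise is then controlled by the distances of the iterate and of a reference point from the optimum, so it leaves no error floor at a constant step size. These works do not consider codes.

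### 1.2. Our contributions

**(C1)** We extend the TV-norm penalty to arbitrary binary inner codes and prove that it is exact whenever $\delta d_0>1$ (Theorem 1). For parity checks, this lowers the expansion needed by LP decoding from $2/3$ to the optimal $1/2$.

**(C2)** We give a deterministic decoder that corrects $\Omega(n)$ errors in $O(n)$ time whenever $\delta d_0>1$ (Theorem 2), which settles the question of [4]. It also runs in $O(\log n)$ rounds on finite-state processors, a small constant fraction of which may be Byzantine.

**(C3)** With $\gamma:=\delta d_0-1$, our decoding radius is $d^{-O(1/\gamma)}\alpha n$ for $\gamma\le1$. We prove that an exponent of order $1/\gamma$ is unavoidable for the penalized problem and for LP decoding (Theorem 3). Where the earlier decoders apply, their radii are generally larger than ours. Our improvement is in the range of codes that can be decoded.

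## 2. Problem Formulation

We regard the variables and checks as agents that communicate along the edges of the bipartite graph in synchronous rounds. A codeword $x^*\in\mathcal C$ is corrupted to $y^0\in\{0,1\}^n$, and variable agent $v$ receives $y^0_v$. The goal is for every variable agent to recover $x_v^*$.

Time is divided into epochs by a common clock. In every epoch, an adversary controls at most $b$ agents of either type, and it may choose a new set in the next epoch. These Byzantine agents send arbitrary messages. A Byzantine variable agent also ends the epoch with an arbitrary stored bit. Ordinary decoding is the case $b=0$.

### 2.1. Prior work of BRAVO and LP decoding

BRAVO [18] penalizes each constraint $x_u=x_v$ by a multiple of $|x_u-x_v|$. For scalar models, agent $v$ moves along the negative of

$$
g_v+\lambda\sum_{u\sim v}\operatorname{sign}(x_v-x_u), \tag{3}
$$

where $g_v$ is a local stochastic gradient, corrected with the help of stored reference points.

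The constraint $x_u=x_v$ is a check with inner code $\{00,11\}$. Consensus is therefore a special case of (1), and its relaxation to real values is a special case of the constraint in the LP decoder

$$
\min_{x\in[0,1]^n}\ \|x-y\|_1\qquad\text{s.t.}\quad x|_{\mathcal N(j)}\in\operatorname{conv}(C_j),\quad\forall j\in\mathcal J, \tag{4}
$$

where $y$ is the received word.

### 2.2. Weakness of counting violated checks

The following heuristic explains the value $2/3$ for parity checks. Expansion guarantees only that an average wrong bit sees a fraction $2\delta-1$ of its checks violated. Meanwhile, many correct bits can each place a fraction of about $1-\delta$ of their checks among the violated ones without contradicting (2). The two fractions cross at $\delta=2/3$. Below that value, a correct bit can look more suspicious than a wrong one.

The TV-norm penalty does not need individual agents to be distinguishable. It is an integral of cut sizes over level sets, and a large $\lambda$ compensates for weak cuts. This suggests replacing irrevocable bit decisions with small steps on a penalty of the same kind.

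## 3. Our Proposed Method

For a check $j$, a word $z\in C_j$ and a position $v\in\mathcal N(j)$, define

$$
\ell_{j,z,v}(x):=d_0|x_v-z_v|-\sum_{u\in\mathcal N(j)}|x_u-z_u|,\qquad x\in[0,1]^n. \tag{5}
$$

Since $|x_u-z_u|=(1-2z_u)(x_u-z_u)$ on the cube, this function is affine. Its coefficients are integers of magnitude at most $d_0$.

It is also nonpositive whenever $x|_{\mathcal N(j)}\in C_j$. Indeed, either $x_v=z_v$, or the two local words differ in at least $d_0$ positions. We penalize the largest violation,

$$
P_j(x):=\max\Big\{0,\ \max_{z\in C_j,\ v\in\mathcal N(j)}\ell_{j,z,v}(x)\Big\}, \tag{6}
$$

and consider

$$
\min_{x\in[0,1]^n}\ f_y(x):=\|x-y\|_1+\lambda\sum_{j\in\mathcal J}P_j(x). \tag{7}
$$

For $C_j=\{00,11\}$ and $d_0=2$, we have $P_j(x)=|x_u-x_v|$, which is the TV-norm penalty. For a parity check, the conditions $\ell_{j,z,v}\le0$ are the odd-set inequalities of [10].

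Our decoder takes projected subgradient steps on (7), with a threshold $\mu>0$. If $P_j(x^k)\le\mu$, check $j$ sets $h_j^k=0$. Otherwise, $h_j^k$ is the gradient of a function $\ell_{j,z,v}$ that attains the maximum in (6). Every variable agent updates

$$
x_v^{k+1}=\Pi_{[0,1]}\Big(x_v^k-\eta\Big(1-2y_v+\lambda\sum_{j\in\mathcal N(v)}\tilde h^k_{j,v}\Big)\Big). \tag{8}
$$

Here $\Pi_{[0,1]}$ is the projection onto $[0,1]$, $\eta$ is a constant step size, and $\tilde h^k_{j,v}$ is the message received from $j$. A message that is not an integer in $[-d_0,d_0]$ is replaced by $0$. As in (3), every neighbor has bounded influence.

---

**Algorithm 1. TV-penalized decoding**

**Input:** $y^0\in\{0,1\}^n$ and parameters $\lambda,\mu,\eta,T$.

**For** epochs $t=0,1,\ldots$:

1. Set $y=y^t$ and $x^0=y$.
2. **For** $k=0,\ldots,T-1$:
   - Every variable $v$ sends $x_v^k$ to its checks.
   - Every check $j$ sends the entry $h^k_{j,v}$ to each $v\in\mathcal N(j)$.
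   - Every variable $v$ applies (8).
3. Set $y_v^{t+1}=1$ if $\frac1T\sum_{k<T}x_v^k>\frac12$, and $y_v^{t+1}=0$ otherwise.

---

The standard analysis of a subgradient method with a constant step size would leave an error floor of order $\eta n$. The threshold $\mu$ silences checks whose bits are nearly correct, which makes the floor a small multiple of $\|y-x^*\|_1$. Refreshing $y$ then removes it. Thus $y$ plays the part of the reference point in BRAVO-LSVRG [18], with channel errors in place of gradient noise. Restarting a subgradient method on a sharp objective is itself a known device [19].

## 4. Theoretical Analysis

This section states the guarantees. Their proofs are in the appendices.

### 4.1. Assumptions

**Assumption 1 (Expansion).** Every variable has degree $c$, every check has degree between $1$ and $d$, and (2) holds.

**Assumption 2 (Inner Distance).** Distinct words of any $C_j$ differ in at least $d_0$ positions, where $2\le d_0\le d$ and $\gamma:=\delta d_0-1>0$.

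The inner codes need not be linear or identical, and no condition on girth is imposed. Define

$$
K:=\big\lceil(ed)^{8/\gamma}\big\rceil,\qquad\rho:=\frac{\alpha}{8K}. \tag{9}
$$

### 4.2. Main theorems

Write $(a)_+:=\max\{a,0\}$. For a nonnegative vector $\omega\in\mathbb R^n$, let

$$
\Gamma_j(\omega):=d_0\max_{v\in\mathcal N(j)}\omega_v-\sum_{v\in\mathcal N(j)}\omega_v. \tag{10}
$$

Taking $z=x^*|_{\mathcal N(j)}$ in (6) shows that

$$
P_j(x)\ge\Gamma_j(|x-x^*|), \tag{11}
$$

where the absolute value is entrywise. The key lemma says that a vector cannot concentrate on a small set unless these quantities are large.

**Lemma 1.** *Under Assumptions 1 and 2, for every nonnegative $\omega\in\mathbb R^n$, every $\mu\ge0$ and every $E\subseteq\mathcal V$ with $|E|\le\rho n$,*

$$
\sum_{v\in E}\omega_v\le\frac14\|\omega\|_1+\frac1{\gamma c}\sum_{j\in\mathcal J}(\Gamma_j(\omega)-\mu)_++K\mu|E|. \tag{12}
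$$

For sparse vectors, expansion bounds $\sum_j\Gamma_j$ from below, as in the $\ell_1$ isometry argument of [20]. A general vector must first be truncated, and at a given truncation level the resulting error can overwhelm a small $\gamma$. We show that the errors at all logarithmically spaced levels add up to only $O(c\log d)\|\omega\|_1$, so some level has a small error. This step is modeled on Gehring's self-improvement of reverse Hölder inequalities [21].

**Theorem 1.** *Under Assumptions 1 and 2, let $x^*\in\mathcal C$ and $y\in\{0,1\}^n$ satisfy $\|y-x^*\|_1\le\rho n$. If $\lambda\ge2/(\gamma c)$, then*

$$
f_y(x)-f_y(x^*)\ge\tfrac12\|x-x^*\|_1,\qquad\forall x\in[0,1]^n. \tag{13}
$$

*In particular, $x^*$ is the unique solution of both (7) and the LP decoder (4).*

The next theorem is our main result.

**Theorem 2.** *Under Assumptions 1 and 2, run Algorithm 1 with*

$$
\lambda=\Big\lceil\frac2{\gamma c}\Big\rceil,\qquad\mu=\frac1{64K},\qquad\eta=\frac{\mu}{2\lambda^2c^2d\,d_0^3},\qquad T=\frac{16}\eta. \tag{14}
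$$

*Let $\Delta:=36\lambda c\,d\,d_0\,b$. If $\|y^0-x^*\|_1\le\rho n$ and $\Delta\le\rho n$, then for every $t\ge0$,*

$$
\|y^t-x^*\|_1\le2^{-t}\|y^0-x^*\|_1+\Delta. \tag{15}
$$

*Every agent uses $O(1)$ bits of memory and sends messages of $O(1)$ bits. When $b=0$, the algorithm recovers $x^*$ in $O(\log n)$ rounds, and it can be executed sequentially in $O(n)$ time on a unit-cost RAM.*

**Remark 1.** The condition $\delta d_0>1$ cannot be weakened [3, 4]. In our setting this is easy to see. To any instance, add $d_0$ new variables and $c$ new checks, each requiring the new variables to be equal. Sets of at most $\alpha n$ variables still expand with ratio $1/d_0$, but the minimum distance is at most $d_0$.

**Remark 2.** The residual error in (15) does not depend on the initial number of errors, and its order in $b$ is optimal. Consider any decentralized decoder that preserves codewords when there are no faults. Take distinct codewords $x^*,x'$ and a set $S$ of $\lfloor b/c\rfloor\le\rho n$ positions where they differ. Flip $x^*$ on $S$, and let the at most $b$ checks in $\mathcal N(S)$ behave as in a fault-free run on $x'$. Every variable in $S$ then keeps its wrong bit.

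The radius $\rho n$ shrinks quickly as $\gamma\to0$. This is a property of the formulations (4) and (7) themselves.

**Theorem 3.** *Let $r\ge1$ and $d\ge3$ be integers, and set*

$$
c=40r+5,\qquad\delta=\frac12+\frac1{2c},\qquad\alpha=\frac1{2^{20r+12}d^2}.
$$

*For infinitely many $n$, there are a $(c,d,\alpha,\delta)$-expander with even-parity checks and a word $y$ of weight at most $(d-1)^{-r}n$ such that the zero codeword solves neither (4) nor, for any $\lambda\ge0$, problem (7).*

**Remark 3.** In Theorem 3 we have $\gamma=1/(40r+5)$, and for fixed $r$ the weight of $y$ is $O(d^{2-r})\alpha n$. Together with Theorem 1, this shows that the worst-case radius of (4) and (7) is $d^{-\Theta(1/\gamma)}\alpha n$ for small $\gamma$ and sufficiently large $d$. It is not a lower bound for other decoders.

## 5. Applications

We give two consequences of Theorem 2 with $b=0$.

### 5.1. Codes on spectral expanders

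**Corollary 1.** *Consider a $d$-regular graph whose second largest adjacency eigenvalue is at most $\sigma$, where $\sigma\ge0$ is a constant. Place a bit on every edge and an inner code of distance $d_0\ge2$ at every vertex. If $d_0>\sigma$, the resulting code corrects a constant fraction of errors in linear time.*

*Proof.* Let the graph have $m$ vertices, so that $n=dm/2$ and $c=2$. Set $\alpha=(d_0-\sigma)/(2d^2)$. A set $S$ of at most $\alpha n$ edges has an endpoint set $U$ with $|U|\le\alpha dm$. Splitting the indicator of $U$ into its constant and orthogonal parts gives the bound of Alon and Chung [22],

$$
2|S|\le\frac{d|U|^2}m+\sigma|U|\le\frac{d_0+\sigma}2|U|.
$$

Thus (2) holds with $\delta=2/(d_0+\sigma)$, and $\delta d_0>1$. ∎

### 5.2. Quantum expander codes

Let $H\in\mathbb F_2^{m\times n}$ be the matrix of a biregular graph with constant degrees. Its hypergraph product code has $N=n^2+m^2$ qubits. A bit-flip error is a pair $(A,B)\in\mathbb F_2^{n\times n}\times\mathbb F_2^{m\times m}$ with syndrome $Y=HA+BH$. It must be recovered up to a stabilizer, that is, a pair $(MH,HM)$ with $M\in\mathbb F_2^{n\times m}$. Phase errors have the same description after transposition.

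The distance is $\Omega(\sqrt N)$ when the graph expands from both sides with $\delta>1/2$, while the linear-time decoder of [23] requires $\delta>5/6$. The reduction below follows the ReShape decoder of Quintavalle and Campbell [24].

**Corollary 2.** *If the graph satisfies (2) from both sides with constants $\alpha>0$ and $\delta>1/2$, its hypergraph product code corrects $\Omega(\sqrt N)$ adversarial errors in polynomial time.*

*Proof.* Theorem 2 recovers any $e$ of weight at most $\rho n$ from $He$: take $y^0=0$, and let $C_j$ consist of the words with parity $(He)_j$. The analogous statement holds for $H^\top$.

For $u\in\ker H$ and $w\in\ker H^\top$, we have $Yu=H(Au)$ and $Y^\top w=H^\top(B^\top w)$. The weights of $Au$ and $B^\top w$ are at most those of $A$ and $B$. If the error weight is a sufficiently small multiple of $n$, we can therefore compute these vectors for bases of both kernels.

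By Gaussian elimination, find a pair with the same syndrome and the same vectors. Let $(A',B')$ be its difference from the true error. Since $A'$ vanishes on $\ker H$, we can write $A'=MH$. Adding $(MH,HM)$ leaves a pair $(0,B'')$ with $B''H=0$ and $w^\top B''=0$ for all $w\in\ker H^\top$. In particular, the columns of $B''$ lie in the image of $H$.

Choose $R$ with $HRH=H$, and put $M'=RB''$. Then $(M'H,HM')=(0,B'')$, so the difference is a stabilizer. ∎

## 6. Conclusions

Expander codes can be decoded in linear time under the same condition, $\delta d_0>1$, that guarantees their distance. The decoder treats checks as generalized consensus constraints, enforces them with an exact penalty of bounded influence, and removes the error floor by refreshing a reference word. The constants in (14) are large, and we make no claim about practical performance.

It remains open whether some efficient decoder has a radius that is a fraction of $\alpha n$ independent of $d$ for every $\gamma>0$. By Theorem 3, solving (4) or (7) once cannot achieve this.

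## Appendix A. Proof of Lemma 1 and Theorem 1

The lemma is trivial for $\omega=0$, so assume $\omega\ne0$. Define

$$
\theta_0:=\max\Big\{\frac{\|\omega\|_1}{\alpha n},\ \mu\Big\},\qquad S_\theta:=\{v:\omega_v>\theta\},\qquad\Phi(\theta):=\sum_v(\omega_v-\theta)_+.
$$

For each check, let $M_j:=\max_{v\in\mathcal N(j)}\omega_v$ and $W_j:=\sum_{v\in\mathcal N(j)}\omega_v$.

**Step 1.** Fix $\theta\ge\theta_0$. For every $s\ge\theta$, Markov's inequality gives $|S_s|\le\alpha n$. Also, $M_j>s$ if and only if $j\in\mathcal N(S_s)$. By (2),

$$
\sum_j(M_j-\theta)_+=\int_\theta^\infty|\mathcal N(S_s)|\,ds\ge\delta c\int_\theta^\infty|S_s|\,ds=\delta c\,\Phi(\theta).
$$

Every variable belongs to exactly $c$ checks. Therefore,

$$
\sum_j\Gamma_j\big((\omega-\theta)_+\big)=d_0\sum_j(M_j-\theta)_+-c\,\Phi(\theta)\ge\gamma c\,\Phi(\theta). \tag{A.1}
$$

**Step 2.** If $M_j\le\theta$, the $j$-th term on the left of (A.1) is zero. If $M_j>\theta$, we use $(\omega_v-\theta)_+=\omega_v-\min\{\omega_v,\theta\}$ and $d_0\theta\ge\mu$ to get

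$$
\begin{aligned}
\Gamma_j\big((\omega-\theta)_+\big)&=\Gamma_j(\omega)-d_0\theta+\sum_{v\in\mathcal N(j)}\min\{\omega_v,\theta\}\\
&\le(\Gamma_j(\omega)-\mu)_++\sum_{v\in\mathcal N(j)}\min\{\omega_v,\theta\}.
\end{aligned}
$$

Let $Q:=\sum_j(\Gamma_j(\omega)-\mu)_+$. For all $\theta\ge\theta_0$, we have shown that

$$
\gamma c\,\Phi(\theta)\le Q+R(\theta),\qquad R(\theta):=\sum_{j:\,M_j>\theta}\ \sum_{v\in\mathcal N(j)}\min\{\omega_v,\theta\}. \tag{A.2}
$$

**Step 3.** We bound the truncation error over all levels at once. For $v\in\mathcal N(j)$ with $\omega_v>0$,

$$
\int_0^{M_j}\min\{\omega_v,\theta\}\,\frac{d\theta}\theta=\omega_v\Big(1+\ln\frac{M_j}{\omega_v}\Big)\le\omega_v\Big(1+\ln\frac{W_j}{\omega_v}\Big).
$$

When $W_j>0$, the numbers $\omega_v/W_j$ form a distribution on at most $d$ points, whose entropy is at most $\ln d$. Summing over $v$ and $j$ gives

$$
\int_0^\infty R(\theta)\,\frac{d\theta}\theta\le(1+\ln d)\sum_jW_j=c\ln(ed)\,\|\omega\|_1. \tag{A.3}
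$$

**Step 4.** Integrate (A.2) against $d\theta/\theta$ over $[\theta_0,K\theta_0]$. Since $\Phi$ is nonincreasing, (A.3) yields

$$
\gamma c\,\Phi(K\theta_0)\ln K\le Q\ln K+c\ln(ed)\,\|\omega\|_1.
$$

By (9), $\ln K\ge8\ln(ed)/\gamma$. Hence $\Phi(K\theta_0)\le Q/(\gamma c)+\|\omega\|_1/8$, and

$$
\sum_{v\in E}\omega_v\le\Phi(K\theta_0)+K\theta_0|E|\le\frac Q{\gamma c}+\frac{\|\omega\|_1}8+\frac{K|E|}{\alpha n}\|\omega\|_1+K\mu|E|.
$$

Since $K|E|\le\alpha n/8$, Lemma 1 follows.

**Step 5.** To prove Theorem 1, let $E:=\{v:y_v\ne x_v^*\}$ and $\omega:=|x-x^*|$. Considering the coordinates inside and outside $E$ separately gives

$$
\|x-y\|_1-\|x^*-y\|_1=\|\omega\|_1-2\sum_{v\in E}\omega_v. \tag{A.4}
$$

By (11) and Lemma 1 with $\mu=0$, the right-hand side is at least

$$
\frac12\|\omega\|_1-\frac2{\gamma c}\sum_jP_j(x).
$$

Since $P_j(x^*)=0$ and $\lambda\ge2/(\gamma c)$, we obtain (13).

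Each $\ell_{j,z,v}$ is affine and nonpositive on $C_j$, so every $P_j$ vanishes on the feasible set of (4). Thus (13) also makes $x^*$ the unique solution of (4). ∎

## Appendix B. Proof of Theorem 2

Fix an epoch whose reference word $y$ has error set $E$ with $|E|\le\rho n$. Let $s:=\mathbf 1-2y$, so that $\langle s,x-y\rangle=\|x-y\|_1$ on the cube.

**Step 1.** Call a check *affected* if it is Byzantine or has a Byzantine neighbor. There are at most $cb$ affected checks.

For the analysis, give each Byzantine variable the value $x_v^k=y_v$ and zero incoming messages. Then (8) holds for all variables. Let $h_j^k\in\mathbb R^n$ be the vector that an honest check $j$ would compute from this $x^k$, and let $\tilde h_j^k$ be the vector used in (8). The two coincide unless $j$ is affected. Both are supported on $\mathcal N(j)$ and have entries of magnitude at most $d_0$.

Put $h^k:=\sum_jh_j^k$, $\tilde h^k:=\sum_j\tilde h_j^k$ and $\omega^k:=|x^k-x^*|$. Then

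$$
\|\tilde h^k-h^k\|_1\le2c\,d\,d_0\,b. \tag{B.1}
$$

**Step 2.** Suppose that $P_j(x^k)>\mu$, and let $\ell$ be the affine function selected by check $j$. Since $\ell(x^*)\le0$,

$$
\langle h_j^k,x^k-x^*\rangle=\ell(x^k)-\ell(x^*)\ge P_j(x^k). \tag{B.2}
$$

If instead $P_j(x^k)\le\mu$, then $h_j^k=0$, and $\Gamma_j(\omega^k)\le\mu$ by (11). In both cases,

$$
\langle h_j^k,x^k-x^*\rangle\ge(\Gamma_j(\omega^k)-\mu)_+.
$$

The left-hand side of (A.4) equals $\langle s,x-x^*\rangle$. We now combine (A.4), Lemma 1 and (B.1), using $\|\omega^k\|_\infty\le1$, $\lambda\ge2/(\gamma c)$ and $2K\mu=1/32$. This gives

$$
\langle s+\lambda\tilde h^k,x^k-x^*\rangle\ge\frac12\|\omega^k\|_1-\frac{|E|}{32}-2\lambda c\,d\,d_0\,b. \tag{B.3}
$$

**Step 3.** By (B.2), a check with $h_j^k\ne0$ satisfies $\mu<d_0\sum_{v\in\mathcal N(j)}\omega_v^k$. There are thus at most $cd_0\|\omega^k\|_1/\mu$ such checks. Since $\|\tilde h^k\|_\infty\le cd_0$,

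$$
\|\tilde h^k\|_2^2\le\|\tilde h^k\|_\infty\|\tilde h^k\|_1\le cd_0\cdot d\,d_0\Big(\frac{cd_0\|\omega^k\|_1}\mu+cb\Big).
$$

With the step size in (14), it follows that

$$
\eta\lambda^2\|\tilde h^k\|_2^2\le\tfrac12\|\omega^k\|_1+b. \tag{B.4}
$$

**Step 4.** Define the Lyapunov function

$$
V^k:=\|x^k-x^*\|_2^2+2\eta\|x^k-y\|_1.
$$

It is nonnegative, and $V^0=|E|$. The optimality condition of the projection in (8) gives

$$
2\eta\langle s+\lambda\tilde h^k,x^{k+1}-x^*\rangle\le\|x^k-x^*\|_2^2-\|x^{k+1}-x^*\|_2^2-\|x^{k+1}-x^k\|_2^2.
$$

By Young's inequality,

$$
2\eta\lambda\langle\tilde h^k,x^k-x^{k+1}\rangle\le\eta^2\lambda^2\|\tilde h^k\|_2^2+\|x^{k+1}-x^k\|_2^2.
$$

Add these two inequalities and use $\langle s,x^{k+1}-x^k\rangle=\|x^{k+1}-y\|_1-\|x^k-y\|_1$. We obtain

$$
V^{k+1}\le V^k-2\eta\langle s+\lambda\tilde h^k,x^k-x^*\rangle+\eta^2\lambda^2\|\tilde h^k\|_2^2.
$$

By (B.3) and (B.4),

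$$
V^{k+1}\le V^k-\eta\Big(\frac12\|\omega^k\|_1-\frac{|E|}{16}-(4\lambda c\,d\,d_0+1)b\Big).
$$

Summing over $k<T$ and using $\eta T=16$ yields

$$
\frac1T\sum_{k<T}\|\omega^k\|_1\le\frac{|E|}4+(8\lambda c\,d\,d_0+2)b. \tag{B.5}
$$

**Step 5.** An honest variable ends the epoch with a wrong bit only if $\frac1T\sum_{k<T}\omega_v^k\ge\frac12$. At most $b$ variables are Byzantine. By (B.5) and $d\,d_0\ge4$, the new error set $E'$ satisfies

$$
|E'|\le\frac{|E|}2+(16\lambda c\,d\,d_0+5)b\le\frac{|E|}2+\frac\Delta2.
$$

In particular, $|E'|\le\rho n$. Induction over the epochs proves (15).

Both $\lambda$ and $1/\eta$ are integers, so every iterate lies on the grid $\{0,\eta,2\eta,\ldots,1\}$. The states and messages therefore have constant size. When $b=0$, no error remains after $\lfloor\log_2n\rfloor+1$ epochs, each of constant length.

**Step 6.** It remains to bound the sequential time when $b=0$. Maintain the list $U$ of checks violated by $y$ and the list $D^k:=\{v:x_v^k\ne y_v\}$. Initialization takes $O(n)$ time.

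A check outside $U\cup\mathcal N(D^k)$ sees a word of its inner code and sends zero. A variable outside $D^k$ that receives only zeros stays at $y_v$. Iteration $k$ can therefore be executed in $O(|U|+|D^k|)$ time.

Every violated check meets $E$, so $|U|\le c|E|$. Every nonzero entry of $\omega^k$ is at least $\eta$, so $|D^k|\le|E|+\|\omega^k\|_1/\eta$. By (B.5), all iterations of the epoch cost $O(|E|)$ together.

We store running sums of $x_v^k-y_v$. Rounding, resetting the state and updating $U$ then involve only $\bigcup_{k\le T}D^k$ and its neighboring checks. A variable in $D^T$ belongs to $D^{T-1}$ or received a nonzero message in the last iteration, so these operations also cost $O(|E|)$.

We stop when $U$ is empty. At that point $y$ is a codeword within distance $\rho n$ of $x^*$, and hence equals $x^*$. Since $|E|$ at least halves in every epoch, the total time is $O(n)$. ∎

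## Appendix C. Proof of Theorem 3

We construct a layered expander and a fractional feasible point that decays geometrically across the layers. The point resembles the canonical completion of Koetter and Vontobel [25].

**Step 1.** Put $p=20r$, $q=d-1$ and $\kappa=1+5/p$. Then $c=2p+5$ and $\delta c=p+3$. Let $n_0$ be any positive multiple of $dp^{3r}$, and take layers $L_0,\ldots,L_{3r-1}$ of sizes $n_i=n_0(\kappa q)^i$. Each $n_i$ is an integer divisible by $d$, and also by $q$ when $i\ge1$.

There are three types of checks.

1. Partition $L_0$ into blocks of size $d$, and place $p$ checks on each block.
2. For $0\le i<3r-1$, partition $L_{i+1}$ into blocks of size $q$, and place $p$ checks on each block. This creates $pn_{i+1}/q=(p+5)n_i$ checks. Add to each one a variable of $L_i$, called its owner, so that every variable of $L_i$ owns $p+5$ checks.
3. Take $p+5$ independent uniformly random partitions of the last layer into blocks of size $d$, and place one check on each block.

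Every variable has degree $c$, and every check has degree $d$.

**Step 2.** Since $\kappa q\ge2$, the last layer has size $m\ge n/2$. Fix a subset of it of size $s$, with $1\le s\le\alpha n$. In each random partition, reveal the positions of its members one at a time. Conditionally on the past, a member lands in a block containing an earlier member with probability at most $sd/(m-s)\le2sd/m$.

If the subset meets fewer than $(p+3)s$ checks of type 3, then more than $2s$ of the $(p+5)s$ placements are such collisions. The probability that this happens for some subset of size $s$ is at most

$$
\Big(\frac{em}s\Big)^s\,2^{(p+5)s}\Big(\frac{2sd}m\Big)^{2s}=\Big(\frac{e\,2^{p+7}d^2s}m\Big)^s\le4^{-s},
$$

where we used $s/m\le2\alpha$. These probabilities sum to less than $1$, so we can fix partitions for which none of the events occurs.

Each variable outside the last layer owns $p+5$ checks of type 2, and no check has two owners. Hence $|\mathcal N(S)|\ge(p+3)|S|=\delta c|S|$ for every $S$ with $|S|\le\alpha n$.

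**Step 3.** Set $x_v=q^{-i}/2$ for $v\in L_i$. For an even-parity check,

$$
\ell_{j,z,v}(x)=1-\big\|x|_{\mathcal N(j)}-z'\big\|_1,
$$

where $z'$ is the odd-weight word obtained by flipping position $v$ of $z$.

If $z'$ has weight at least $3$, this quantity is negative, because all entries of $x$ are at most $1/2$. If $z'$ is the indicator of a single position $u$, it equals $x_u-\sum_{w\in\mathcal N(j)\setminus\{u\}}x_w$. This is nonpositive for checks of types 1 and 3, whose entries are all equal. It is also nonpositive for type 2, where the largest entry is the owner's and equals the sum of the others.

Therefore $P_j(x)=0$ for all $j$. The odd-set and box inequalities describe the convex hull of the even-weight words [10], so $x$ is also feasible for (4).

**Step 4.** Let $y$ be the indicator of $L_0\cup\cdots\cup L_{2r-1}$. Since $n_i\le q^{-r}n_{i+r}$, its weight is at most $q^{-r}n$.

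The entries of $x$ on $L_i$ sum to $n_0\kappa^i/2$. By (A.4),

$$
\|x-y\|_1-\|y\|_1=\frac{n_0}2\Big(\sum_{i=2r}^{3r-1}\kappa^i\Big)\big(1-\kappa^{-r}-\kappa^{-2r}\big).
$$

This is negative, because $\kappa^r\le e^{1/4}$ and $e^{-1/4}+e^{-1/2}>1$. Thus $x$ has a strictly smaller objective value than the zero codeword in (4), and in (7) for every $\lambda\ge0$. ∎
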